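\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\huge{A Short Proof of First-Order Consensus Tracking under Jointly Connected Undirected Topology}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This article gives a short, self-contained proof of the first-order consensus theorem of Zhang, Wang and Wang. In that theorem, nonlinearly coupled integrators track a constant leader over jointly connected undirected graphs with a positive dwell time, provided that the coupling satisfies a monotonicity inequality with respect to a positive definite, radially unbounded function. Our proof counts the energy of one suitably chosen group of agents twice and integrates a single differential inequality. It uses no Laplacian matrix, Barbalat-type lemma or invariance principle. The same proof covers all symmetric, nonnegative, locally integrable weights for which every cut has infinite total weight, a condition that is also necessary for convergence from every initial time and state. Finally, a counterexample shows that the second-order extension stated by those authors fails without further assumptions.
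\end{abstract}

\begin{IEEEkeywords}
Consensus tracking, multi-agent systems, joint connectivity, nonlinear coupling, Lyapunov functions.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

Multi-agent systems (MASs) often have to coordinate over links that are available only part of the time. A basic question is whether the agents can still reach consensus when the network is disconnected at every instant, but the links that appear over a period of time form a connected graph.

For linear protocols, this question of joint connectivity is well understood. Jadbabaie \emph{et al.} \cite{JLM} and Ren and Beard \cite{RB} treated single integrators, and Lyapunov arguments for higher-order agents were given in \cite{Hong,NiCheng}. For single integrators with symmetric weights, it suffices that the edges whose weights have infinite integral form a connected graph \cite{CZZ,HT}. Hendrickx and Tsitsiklis \cite{HT} proved this, for a larger class of weights, by sorting the scalar states and forming weighted sums. Proskurnikov and Cao \cite{PC} extended that approach to differential inequalities and applied it to target tracking. Nonlinear protocols were studied through convexity in \cite{Moreau,LFM}, and through invariance principles for switched systems in \cite{Lee}.

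Recently, Zhang, Wang and Wang \cite[Theorem 1]{ZWW} stated a consensus theorem for vector agents with polynomial coupling, under a hypothesis that can be certified by sum-of-squares programming. However, the sorting and convexity arguments do not apply to it directly, because an agent may leave the convex hull of the group and the largest tracking error may grow. To our knowledge, the only earlier proof is the one in \cite{ZWW}. It combines a Laplacian identity, Cauchy's criterion over the switching subintervals, a Barbalat-type lemma and the positive definiteness of a sum of grounded Laplacians. It also leaves one step unexplained (Remark~\ref{rem:compare}).

In this article, we prove that theorem with none of these tools. First, we show that the total energy is non-increasing, as in \cite{ZWW}. Then, among the points of least energy in the closure of the trajectory, we choose one at which the most agents coincide with the leader, and we count the energy of those agents twice. If consensus failed, the resulting nonnegative function would decrease without bound. The proof does not compare states on different switching intervals, so it applies unchanged to symmetric, nonnegative, locally integrable weights under which every cut has infinite total weight.

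Several ingredients have precedents. The total energy and the pairing of the two directions of an edge come from \cite{ZWW}. Giving unequal weights to the agents is the device of \cite{HT}, although our weights are fixed and involve no sorting. The cut condition is the connectivity condition of \cite{CZZ,HT}, called the infinite flow property in discrete time \cite{TN}. Extracting a definite decrease near a cluster point is familiar from LaSalle's principle and from the theory of paracontractions \cite{EKN}. Our contribution is the extremal choice of the group together with its doubled energy.

Section~\ref{sec:prelim} describes the model and the connectivity conditions. Section~\ref{sec:main} proves the theorem and examines the second-order statement of \cite{ZWW}. Section~\ref{sec:ex} contains two examples, and Section~\ref{sec:concl} concludes.

\emph{Notations}: The Euclidean norm is $\|\cdot\|$, the transpose is $(\cdot)^{\top}$, and $I$ is the identity matrix. The gradient $\nabla V$ is a row vector. A function $V$ is positive definite if $V(0)=0$ and $V(\alpha)>0$ for $\alpha\neq0$. It is radially unbounded if $V(\alpha)\to\infty$ as $\|\alpha\|\to\infty$.

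\section{Preliminaries}
\label{sec:prelim}

The network has node set $\mathcal V=\{0,1,\ldots,N\}$, where $0$ is the leader. Its weights $a_{ij}(t)=a_{ji}(t)\ge0$ are locally integrable on $[0,\infty)$, with $a_{ii}=0$. The edge $\{i,j\}$ is active at time $t$ if $a_{ij}(t)>0$. The leader has the constant state $z_0=z_\gamma\in\mathbb R^n$, and the followers obey
\begin{align}
\dot z_i=\sum_{j=0}^{N}a_{ij}(t)\big(h(z_j)-h(z_i)\big),\quad i=1,\ldots,N, \label{MAS}
\end{align}
where $h:\mathbb R^n\to\mathbb R^n$ is polynomial. This is the closed loop of \cite{ZWW}, with $a_{ij}=A^{\sigma}_{ij}$ between followers and $a_{i0}=d_i^{\sigma}$. Setting $a_{0i}=a_{i0}$ is only a convention, since the leader does not move. Solutions are locally absolutely continuous, and differential relations hold almost everywhere. As usual, a solution can be continued for as long as it stays bounded.

\begin{definition}
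System \eqref{MAS} achieves consensus if, for every initial state, the solution exists on $[0,\infty)$ and $z_i(t)\to z_\gamma$ for all $i$.
\end{definition}

\begin{definition}
\label{def:jc}
The topology is jointly connected with dwell time $\tau>0$ if the weight matrix takes finitely many values and $[0,\infty)$ is divided into bounded intervals $[t_\kappa,t_{\kappa+1})$, $\kappa=0,1,\ldots$, with two properties. Each interval consists of subintervals of length at least $\tau$ on which the weights are constant. The edges that are active at some time in the interval form a connected graph on $\mathcal V$.
\end{definition}

This is the setting of \cite{ZWW}, with no uniform bound imposed on $t_{\kappa+1}-t_\kappa$. The text of \cite{ZWW} writes $\tau\ge0$, but its proof needs $\tau>0$, and its theorem is false for $\tau=0$ (Example~2).

We use the topology only through the cut weights $b_S(t)=\sum_{i\in S,\,j\notin S}a_{ij}(t)$ and the condition
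\begin{align}
\int_0^\infty b_S(t)\,dt=\infty\quad\text{whenever } 0\in S\subsetneq\mathcal V. \label{cut}
\end{align}

\begin{lemma}
\label{lem:cut}
Joint connectivity with dwell time $\tau>0$ implies \eqref{cut}.
\end{lemma}

\emph{Proof:} Let $\underline a$ be the least positive value taken by the weights. In each $[t_\kappa,t_{\kappa+1})$, some edge leaving $S$ is active on a whole subinterval. Each of these infinitely many intervals thus adds at least $\underline a\tau$ to the integral. \hfill$\square$

\section{Main Results}
\label{sec:main}

This section first proves the consensus theorem for \eqref{MAS}. It then shows that the second-order analogue stated in \cite{ZWW} does not hold.

\subsection{Consensus of First-order MASs}

The hypothesis on the coupling is Assumption 1 of \cite{ZWW}.

\begin{assumption}
\label{A1}
There are a positive definite, radially unbounded polynomial $V:\mathbb R^n\to\mathbb R$, a polynomial map $q:\mathbb R^n\to\mathbb R^k$ that vanishes exactly at $0$, and a positive definite matrix $\Psi$ such that
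\begin{multline}
\big[\nabla V(\alpha)-\nabla V(\beta)\big]\big[h(\alpha+\gamma)-h(\beta+\gamma)\big]\\
\ge\big[q(\alpha)-q(\beta)\big]^{\top}\Psi\big[q(\alpha)-q(\beta)\big] \label{mono}
\end{multline}
for all $\alpha,\beta,\gamma\in\mathbb R^n$.
\end{assumption}

\begin{theorem}
\label{thm}
Let Assumption~\ref{A1} hold. If the topology is jointly connected with dwell time $\tau>0$, or more generally if the weights of Section~\ref{sec:prelim} satisfy \eqref{cut}, then system \eqref{MAS} achieves consensus.
\end{theorem}

\emph{Proof:} By Lemma~\ref{lem:cut}, we may assume \eqref{cut}. Put $x_i=z_i-z_\gamma$, so that $x_0=0$, and write $x=(x_0,\ldots,x_N)$. Let
\[
f(\alpha,\beta)=\nabla V(\alpha)\big[h(\beta+z_\gamma)-h(\alpha+z_\gamma)\big].
\]
Since $V$ is minimal at $0$, we have $\nabla V(0)=0$. Together with \eqref{mono}, this gives
\begin{equation}
\begin{gathered}
f(\alpha,\beta)+f(\beta,\alpha)\le0,\\
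f(0,\beta)=0,\qquad f(\beta,0)<0\ \text{ for }\beta\ne0.
\end{gathered}
\label{signs}
\end{equation}
Moreover, $\frac{d}{dt}V(x_i)=\sum_j a_{ij}f(x_i,x_j)$ for every $i$, both sides being zero for $i=0$. Hence, for any constants $c_i$,
\begin{align}
\frac{d}{dt}\sum_{i}c_iV(x_i)=\sum_{i<j}a_{ij}\big[c_if(x_i,x_j)+c_jf(x_j,x_i)\big]. \label{edge}
\end{align}

Taking all $c_i=1$ shows that the energy $W(x)=\sum_iV(x_i)$ is non-increasing. The solution is therefore bounded and exists for all $t\ge0$. The closure $K$ of $\{x(t):t\ge0\}$ is compact, and $W(x(t))$ tends to $w=\min_KW$. If $w=0$, then $x(t)\to0$, as required.

Suppose that $w>0$. Among the minimizers of $W$ on $K$, choose a point $p$ with the most zero components $p_i\in\mathbb R^n$, and let $S=\{i:p_i=0\}$. Then $0\in S\subsetneq\mathcal V$. For $y\in K$, define
\begin{align*}
E(y)&=W(y)-w+\sum_{i\in S}V(y_i)\ \ge0,\\
r(y)&=\min_{i\in S,\,j\notin S}\big[-2f(y_i,y_j)-f(y_j,y_i)\big].
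\end{align*}
Apply \eqref{edge} with $c_i=2$ on $S$ and $c_i=1$ elsewhere. The edges that do not cross the cut contribute nonpositive terms by \eqref{signs}, so
\begin{align}
\frac{d}{dt}E(x(t))\le-b_S(t)\,r(x(t)). \label{key}
\end{align}

If $E(y)=0$, then $y$ minimizes $W$ and vanishes on $S$. By the choice of $p$, it has no other zero component, so \eqref{signs} gives $r(y)=\min_{j\notin S}[-f(y_j,0)]>0$. Thus the continuous function $\max\{E,r\}$ has a positive minimum $\varepsilon$ on $K$, and \eqref{key} yields
\[
\frac{d}{dt}E(x(t))\le-\varepsilon\, b_S(t)\quad\text{whenever }E(x(t))<\varepsilon.
\]
Since $p\in K$ and $E(p)=0$, there is a time $T$ with $E(x(T))<\varepsilon$. As $E(x(t))$ cannot increase while it is below $\varepsilon$, it stays below $\varepsilon$ for all $t\ge T$. Integration now gives
\[
0\le E(x(t))\le E(x(T))-\varepsilon\int_T^t b_S(s)\,ds,\qquad t\ge T,
\]
which contradicts \eqref{cut}. \hfill$\square$

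\begin{remark}
Assumption~\ref{A1} enters only through the signs \eqref{signs}. The conclusion therefore holds for every maximal solution whenever $h$ is continuous, $V$ is continuously differentiable, positive definite and radially unbounded, and \eqref{signs} holds at the given $z_\gamma$. Adding a constant to $V$, as in the numerical example of \cite{ZWW}, does not change $f$.
\end{remark}

\begin{remark}
\label{rem:compare}
Equation (13) of \cite{ZWW} bounds the dissipation of each graph on a subinterval where that graph is active. Equation (14) there uses all these bounds on one common time window. This transfer requires control of the motion of the agents between the subintervals, which is not supplied. No such step arises above, because \eqref{key} concerns a single instant.
\end{remark}

\begin{remark}
\label{rem:nec}
Under Assumption~\ref{A1}, condition \eqref{cut} is necessary for convergence from every initial time and state. Suppose that $\int_0^\infty b_S<\infty$ for some $S$ with $0\in S\subsetneq\mathcal V$. Fix $v\ne0$, and start at time $T$ with $x_i=0$ on $S$ and $x_j=v$ elsewhere. Since $W$ is non-increasing, the solution has a bound independent of $T$. The edges within $\mathcal V\setminus S$ cancel in $\sum_{j\notin S}\dot x_j$, so this sum has norm at most $Cb_S(t)$, with $C$ independent of $T$. Once $C\int_T^\infty b_S<\|v\|$, the sum $\sum_{j\notin S}x_j$ cannot tend to zero.
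\end{remark}

\subsection{A Counterexample for Second-order MASs}

Theorem 2 of \cite{ZWW} asserts consensus under joint connectivity for a second-order protocol with an odd position coupling $h_1$ and a velocity coupling $h_2$. It assumes that $h_2$ satisfies Assumption~\ref{A1} and that $\nabla V(\alpha)h_1(\beta)=\nabla V(\beta)h_1(\alpha)$ for all $\alpha,\beta$. These hypotheses hold for $N=n=1$ with
\[
h_1(\alpha)=h_2(\alpha)=q(\alpha)=\alpha,\quad V(\alpha)=\alpha^2/2,\quad\Psi=1.
\]
In this case, the error system \cite[Eq.~(18)]{ZWW} for the position error $\omega$ and the velocity error $\nu$ is
\begin{align}
\dot\omega=\nu,\qquad\dot\nu=-a_{10}(t)(\omega+\nu). \label{second}
\end{align}

\begin{proposition}
Let $a_{10}$ be periodic, equal to $2$ for a time $\pi/2$ and then to $0$ for a time $5$. The topology is jointly connected with dwell time $\pi/2$, but \eqref{second} has an unbounded solution.
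\end{proposition}

\emph{Proof:} The only edge is active in every period, which gives joint connectivity. While it is active, the system matrix is $B=\left[\begin{smallmatrix}0&1\\-2&-2\end{smallmatrix}\right]$. Since $(B+I)^2=-I$, we have $e^{B\pi/2}=e^{-\pi/2}(B+I)$. The transition matrix over one period is thus
\[
e^{-\pi/2}\begin{bmatrix}1&5\\0&1\end{bmatrix}\begin{bmatrix}1&1\\-2&-1\end{bmatrix}
=e^{-\pi/2}\begin{bmatrix}-9&-4\\-2&-1\end{bmatrix}.
\]
It has the real eigenvalue $-(5+\sqrt{24})e^{-\pi/2}$, whose modulus exceeds $1$ because $e^{\pi/2}<5$. The solution starting at a corresponding eigenvector is unbounded. \hfill$\square$

The Lyapunov function used for this system in \cite{ZWW} depends on the active graph, and it can jump upward at switching instants. The first-order result is not affected.

\section{Examples}
\label{sec:ex}

Both examples use $z_\gamma=0$, $V(\alpha)=\|\alpha\|^2/2$, $q(\alpha)=\alpha$ and $\Psi=I$.

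\emph{Example 1 (the largest error can grow):} Let $N=n=2$ and $h(z)=Mz$ with $M=\left[\begin{smallmatrix}1&2\\-2&1\end{smallmatrix}\right]$. Then \eqref{mono} holds with equality. Activate the edges $\{1,2\}$ and $\{0,1\}$ alternately, in this order, with unit weight and for unit time. Theorem~\ref{thm} gives consensus. Yet for $z_1(0)=[1,0]^{\top}$ and $z_2(0)=[0,1]^{\top}$, we have $\dot z_1(0)=[1,3]^{\top}$. Agent $1$ thus leaves the convex hull of the three initial states, and $\max_iV(z_i)$ increases initially. In particular, the energies $V(z_i)$ do not satisfy the Laplacian inequality of \cite{PC}, under which their maximum would be non-increasing.

\emph{Example 2 (zero dwell time):} Let $N=n=1$ and $h(z)=z$. Put $a_{10}=1$ on $[\kappa,\kappa+2^{-\kappa-1})$ for $\kappa=0,1,\ldots$, and $a_{10}=0$ elsewhere. The union graph on each $[\kappa,\kappa+1)$ is connected, but $\int_0^\infty a_{10}=1$ and $z_1(t)\to e^{-1}z_1(0)$. Hence $\tau=0$ cannot be allowed in Definition~\ref{def:jc} without a further condition such as \eqref{cut}.

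\section{Conclusion}
\label{sec:concl}

We proved the first-order consensus theorem of \cite{ZWW} by using one energy identity twice, first with equal weights and then with doubled weights on an extremal group of agents. Under the same coupling assumption, the proof covers all symmetric, nonnegative, locally integrable weights whose cuts have infinite total weight. We also showed that the second-order statement of \cite{ZWW} needs additional hypotheses.

The argument relies on compactness and gives no convergence rate. Rates for particular couplings, and switching conditions that restore second-order consensus, are left for future work.

\end{document}
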